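# Exact Conditions for Rawlsian Equality with Power Productivity and Utility Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when a Rawlsian (lexmax) distribution is egalitarian in Hooker's model of distributive justice. In that model recipient $i$ creates utility $c_ix_i^p$ from resources $x_i$, and the total is shared in proportion to $x_i^q$. Hooker derived a necessary condition for equality. We obtain a necessary and sufficient condition for all $p,q>0$ and any number $n\ge2$ of recipients. It compares the ratio of the largest productivity to the mean with a threshold found by minimizing an explicit unimodal function of one variable. Hooker's condition is sufficient for all productivity profiles exactly when $(n-1)(p^2+pq-p-q^2)\le q(p+q)$. Otherwise the true threshold is lower, and the distribution jumps away from equality on reaching it. The criterion extends to groups of unequal size, with a threshold for each size. We also give an exact condition for general concave utility when each productivity function is a nondecreasing concave function of utility.

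## 1 Introduction

The difference principle of Rawls [1971] accepts an unequal distribution if the worst off gain by it. They may gain when some recipients use resources more productively than others, because favoring these recipients enlarges the total to be shared. It is natural to ask how large the differences in productivity must be before the principle gives up equality.

Hooker [2010] posed this question as a lexicographic maximum (lexmax) problem. For productivity functions $c_ix^p$ and utility function $x^q$, his main result on Rawlsian distribution is a system of inequalities that must hold if the solution is egalitarian (Theorem 2 and Corollary 2 in the August 2009 version). The system amounts to saying that no coefficient $c_i$ exceeds $1+q/p$ times the mean. It comes from the Karush-Kuhn-Tucker conditions of a nonconvex problem. It can therefore rule equality out, but it does not establish that justice requires equality.

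We settle the question for all positive exponents. The main result, Theorem 2, shows that if any distribution improves on equality, then so does one that favors a single recipient and treats all the others alike. This gives an exact threshold, and it identifies the triples $(n,p,q)$ for which Hooker's condition is sufficient. The condition is always sufficient when $p\le4/5$ or $p\le\min\{1,q\}$. Elsewhere it can be far from the truth. For $p=1$, $q=1/2$ and $n>4$ it allows a ratio of $3/2$, whereas the exact threshold is $1+2/\sqrt n-2/n$.

Public expenditure on individuals who differ in their ability to benefit was studied from a utilitarian standpoint by Arrow [1971], and Luss [1999] surveys lexicographic allocation models. Later work on fairness in optimization includes the combined equity and efficiency criterion of Hooker and Williams [2012], the survey of Chen and Hooker [2023], and the study of the structure of fair solutions by Elçi et al. [2025]. We know of no earlier converse to Hooker's theorem, which remains the closest result. The model and the first-order necessary condition are his. Lemma 2 below uses two classical devices, the rule of signs for sums of real powers [see Jameson, 2006] and the monotone form of l'Hôpital's rule [see Anderson et al., 2006]. We prove the instances that we need.

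## 2 Overview of the Model

There are $n\ge2$ recipients. Recipient $i$ is an individual, or a group whose members are treated alike, and makes up a fraction $w_i>0$ of the population, where $\sum_iw_i=1$. A *distribution* is a vector $x\ge0$ of per capita allotments with $\sum_iw_ix_i=1$. The *egalitarian* distribution is $e=(1,\dots,1)$. We say that $x$ *favors* recipient $i$ if $x_i>\min_jx_j$.

Recipient $i$ creates utility $u_i(x_i)$ per capita, and the total is shared in proportion to $v(x_i)$. The utility enjoyed per capita is thus

$$
y_i(x)=v(x_i)\,\frac{\sum_jw_ju_j(x_j)}{\sum_jw_jv(x_j)}. \tag{1}
$$

Except in Section 7, we assume that

$$
u_i(\alpha)=c_i\alpha^p,\qquad v(\alpha)=\alpha^q,\qquad p,q>0,\qquad c_i\ge0\text{ and not all zero}. \tag{2}
$$

A distribution is *maximin* if it maximizes $W(x)=\min_iy_i(x)$. It is *lexmax* if it lexicographically maximizes the list of the $y_i(x)$ sorted in increasing order. Both exist by continuity and compactness, and every lexmax distribution is maximin. We write

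$$
\bar c=\sum_iw_ic_i,\qquad \rho_i=c_i/\bar c,\qquad r=q/p,\qquad K=1+r .
$$

Hooker's model is the case $w_i=1/n$. His allotments sum to 1 rather than $n$, which only multiplies every $y_i$ by $n^{-p}$. For $c_1\le\dots\le c_n$, his necessary condition for equality is

$$
\frac1{n-k}\sum_{i>k}c_i-\frac1k\sum_{i\le k}c_i\le\frac{q}{pk}\sum_{i=1}^nc_i,\qquad k=1,\dots,n-1. \tag{3}
$$

Substituting $\sum_{i\le k}c_i=n\bar c-\sum_{i>k}c_i$ turns the $k$th inequality into $\frac1{n-k}\sum_{i>k}c_i\le K\bar c$. So (3) is equivalent to $\rho_n\le K$.

Ties in the maximin problem need some care.

**Lemma 1** *The distribution $e$ is lexmax if and only if it is the only maximin distribution.*

*Proof.* A unique maximin distribution is lexmax. Conversely, suppose $x\ne e$ is maximin. Then $y_i(x)\ge W(x)\ge W(e)=y_i(e)>0$ for all $i$, and the first inequality is strict for a favored recipient. Hence $e$ is not lexmax. $\square$

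It is convenient to measure allotments in units of the smallest one. For $t\in[1,\infty)^n$ let

$$
A=\sum_iw_i\rho_it_i^p,\qquad B=\sum_iw_it_i,\qquad D=\sum_iw_it_i^q,\qquad F(t)=\frac{A}{B^pD}. \tag{4}
$$

Then $t/B$ is a distribution, and (1) gives

$$
W(t/B)=\bar c\,(\min_it_i)^qF(t)\ge\bar c\,F(t).
$$

A maximin distribution $x$ has $W(x)\ge W(e)=\bar c>0$, so all its allotments are positive. It follows that $t=x/\min_ix_i$ maximizes $F$ over all of $[1,\infty)^n$. We denote the maximum by

$$
G=\max_tF(t)=\max_xW(x)/W(e)\ge1 .
$$

This is the factor by which the worst off gain from a maximin distribution, relative to equality.

## 3 Favoring a Single Recipient

Suppose one recipient, of weight $w\in(0,1)$ and relative productivity $\rho$, receives $s>1$ times the allotment of everyone else. Then

$$
F=\frac{1+w\rho(s^p-1)}{f(s)},\qquad\text{where } f(s)=(1-w+ws)^p(1-w+ws^q).
$$

So $F-1$ has the sign of $\rho-R_w(s)$, where

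$$
R_w(s)=\frac{(1-w+ws)^p(1-w+ws^q)-1}{w(s^p-1)}. \tag{5}
$$

This function is positive and extends continuously to $R_w(1)=K$. It tends to infinity with $s$, because $f(s)-1\ge(ws)^pw(s^q-1)$ implies

$$
R_w(s)\ge w^p(s^q-1). \tag{6}
$$

We can therefore define the *threshold*

$$
\kappa(w)=\min_{s\ge1}R_w(s),\qquad 0<\kappa(w)\le K. \tag{7}
$$

Whether it is less than $K$ depends on the quantities

$$
\Delta=p^2+pq-p-q^2,\qquad
w_0=\begin{cases}\dfrac{\Delta}{\Delta+q(p+q)}&\text{if }\Delta>0,\\[2mm] 0&\text{if }\Delta\le0.\end{cases} \tag{8}
$$

**Lemma 2** *If $w\ge w_0$, then $R_w$ is strictly increasing on $[1,\infty)$, and $\kappa(w)=K$. If $w<w_0$, there is a number $\tau(w)>1$ such that $R_w$ is strictly decreasing on $[1,\tau(w)]$ and strictly increasing on $[\tau(w),\infty)$, and $\kappa(w)<K$.*

*Proof.* Let $\omega=w/(1-w)$ and $g(s)=f'(s)/(wps^{p-1})$. Differentiating $f$ gives

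$$
g(s)=(1-w)^p(1+\omega s)^{p-1}s^{-p}N(s),\qquad N(s)=s+rs^q+K\omega s^{1+q}.
$$

Hence

$$
\frac{sg'(s)}{g(s)}=\frac{sN'(s)}{N(s)}-\frac{p+\omega s}{1+\omega s}=\frac{s^qP(s)}{p(1+\omega s)N(s)},
$$

where

$$
P(s)=p(1-p)s^{1-q}+q(q-p)+(p-p^2+2q^2)\,\omega s+q(p+q)\,\omega^2s^2 .
$$

The last coefficient of $P$ is positive. Moreover, every term with a negative coefficient has a smaller exponent than every term with a positive coefficient. There are three cases to check.

- If $p\le1$, only the constant term can be negative. It is negative only when $q<p$, and then $1-q>0$.
- If $p>1$ and $q\le p$, the first two terms are nonpositive and have exponents less than 1. The claim holds whatever the sign of the third term.
- If $1<p<q$, only the first term is negative, and its exponent is negative.

Choose $\nu$ above the exponents of the negative terms and below those of the positive terms. Then $s^{-\nu}P(s)$ is strictly increasing and tends to infinity. Also

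$$
P(1)=(1+\omega)\bigl(\omega q(p+q)-\Delta\bigr),
$$

which is nonnegative exactly when $w\ge w_0$. Thus $g'>0$ on $(1,\infty)$ if $w\ge w_0$. Otherwise $g'$ changes sign there once, from negative to positive.

For $s>1$ the derivative $R_w'(s)$ has the sign of

$$
J(s)=(s^p-1)g(s)-\frac{f(s)-1}{w}.
$$

We have $J(1)=0$ and $J'(s)=(s^p-1)g'(s)$. If $w\ge w_0$, then $J>0$ on $(1,\infty)$. If $w<w_0$, then $J$ first strictly decreases and afterward strictly increases. It must become positive, since $R_w(s)\to\infty$. So it has exactly one zero $\tau(w)>1$, where it changes from negative to positive. $\square$

In particular, when $w<w_0$ the threshold can be computed by bisection on the sign of $J$.

## 4 Favored Recipients in a Rawlsian Distribution

The threshold describes a recipient who is favored alone. To treat arbitrary distributions, we must exclude the possibility that favoring some recipients makes it cheaper to favor another. The next lemma does this when $p+q\ge1$. The numbers $b$ and $d$ represent the sums $B$ and $D$ before the additional recipient is favored.

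We will twice use the weighted inequality of arithmetic and geometric means, in the form

$$
\alpha+r\beta\ge K(\alpha\beta^r)^{1/K}\qquad(\alpha,\beta>0), \tag{9}
$$

which is strict unless $\alpha=\beta$.

**Lemma 3** *Suppose $p+q\ge1$. For $0<w<1$, $s>1$, $b>1$ and $d\ge1$,*

$$
\bigl(b+w(s-1)\bigr)^p\bigl(d+w(s^q-1)\bigr)-b^pd>\kappa(w)\,w(s^p-1).
$$

*Proof.* The left side increases with $d$, so we may take $d=1$. In this proof write $B=b+w(s-1)$ and $D=1+w(s^q-1)$. For $b\ge1$ and $s>1$ define

$$
S(b,s)=\frac{B^pD-b^p}{w(s^p-1)}=\frac{B^p-b^p}{w(s^p-1)}+B^p\,\frac{s^q-1}{s^p-1}. \tag{10}
$$

By the mean value theorem applied to $B^p-b^p$, the function $S$ extends continuously to $[1,\infty)^2$, with $S(b,1)=b^{p-1}+rb^p$.

Both terms on the right of (10) are positive. The second is at least $w^p(s^q-1)$, since $B\ge ws$, and it is also at least $b^p(s^q-1)/(s^p-1)$. Thus $S\to\infty$ as $s\to\infty$, uniformly in $b$, and $S\to\infty$ as $b\to\infty$, uniformly for bounded $s$. So $S$ attains a minimum $k$ on $[1,\infty)^2$, and $k\le S(1,1)=K$.

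Suppose the minimum is attained at a point with $b>1$. By (9),

$$
b^{p-1}+rb^p>K\,b^{(p+q-1)/K}\ge K. \tag{11}
$$

Hence $s>1$, and the point is interior. The function $B^pD-b^p-kw(s^p-1)$ is nonnegative and vanishes at this point, so both its partial derivatives vanish there. The derivative with respect to $b$ gives

$$
B^{p-1}D=b^{p-1}.
$$

Using this identity, the vanishing of the derivative with respect to $s$ and of the function itself give, respectively,

$$
ks^p=b^{p-1}s+rB^ps^q,\qquad k(s^p-1)=b^{p-1}(s-1).
$$

Subtracting, we find $k=b^{p-1}+rB^ps^q$. This exceeds $K$ by (11), a contradiction.

Every minimizer therefore has $b=1$. Since $S(1,s)=R_w(s)$, we conclude that $k=\kappa(w)$ and that $S(b,s)>\kappa(w)$ whenever $b>1$. $\square$

We also need a stationarity condition. Let $t$ maximize $F$, and suppose $t_i>1$. Then $\partial\log F/\partial t_i=0$, that is,

$$
\frac{\rho_it_i^p}{A}=\frac{t_i}{B}+r\,\frac{t_i^q}{D}. \tag{12}
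$$

Substituting $A=GB^pD$ and applying (9), we obtain

$$
\rho_i=G\bigl(B^{p-1}Dt_i^{1-p}+rB^pt_i^{q-p}\bigr)\ge GK\Bigl[D\,(t_i/B)^{1-p-q}\,t_i^{q^2/p}\Bigr]^{1/K}. \tag{13}
$$

This bound handles the exponents that Lemma 3 leaves out.

**Theorem 1** *Assume (2), and let $x$ be a maximin distribution that favors recipient $i$. If $p+q<1$, assume also that $x_i=\max_jx_j$. Then*

$$
\rho_i\ge G\,\kappa(w_i). \tag{14}
$$

*Equality in (14) is possible only if $i$ is the sole favored recipient, $w_i<w_0$, and $x_i/\min_jx_j=\tau(w_i)$.*

*Proof.* Let $t=x/\min_jx_j$, so that $t_i>1$.

First suppose $p+q<1$. Then $t_i\ge B$ because $t_i$ is the largest coordinate, and $D>1$. The bracket in (13) exceeds 1, and so $\rho_i>GK\ge G\kappa(w_i)$.

Now suppose $p+q\ge1$. If $t_i$ is replaced by 1, the sums $B$ and $D$ become

$$
b=B-w_i(t_i-1)\ge1,\qquad d=D-w_i(t_i^q-1)\ge1 .
$$

The new value of $F$ is at most $G$, which means that $A-w_i\rho_i(t_i^p-1)\le Gb^pd$. Since $A=GB^pD$,

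$$
w_i\rho_i(t_i^p-1)\ge G\,(B^pD-b^pd). \tag{15}
$$

If some other recipient is favored, then $b>1$, and Lemma 3 gives $\rho_i>G\kappa(w_i)$. If not, then $b=d=1$, and (15) gives $\rho_i\ge GR_{w_i}(t_i)\ge G\kappa(w_i)$. By Lemma 2 the last inequality is strict unless $w_i<w_0$ and $t_i=\tau(w_i)$. $\square$

Thus when $p+q\ge1$, any recipient below its threshold receives the minimum allotment, however the other productivities are distributed.

## 5 Exact Conditions for Equality

We can now prove the main result.

**Theorem 2** *Let the productivity and utility functions be given by (2), and let $\kappa$, $w_0$ and $\tau$ be as in (7), (8) and Lemma 2.*

*(a) The egalitarian distribution is maximin if and only if $c_i/\bar c\le\kappa(w_i)$ for all $i$.*

*(b) When it is maximin, the other maximin distributions are exactly those that favor a single recipient $i$ by the factor $\tau(w_i)$, where $w_i<w_0$ and $c_i/\bar c=\kappa(w_i)$.*

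*(c) The egalitarian distribution is lexmax if and only if*

$$
\frac{c_i}{\bar c}\le1+\frac qp\ \text{ whenever } w_i\ge w_0,\qquad
\frac{c_i}{\bar c}<\kappa(w_i)\ \text{ whenever } w_i<w_0 .
$$

*It is then the only lexmax distribution.*

*Proof.* If $\rho_i>\kappa(w_i)$, then by continuity $\rho_i>R_{w_i}(s)$ for some $s>1$. Favoring $i$ alone by the factor $s$ gives $F>1$, so $e$ is not maximin.

Conversely, suppose $\rho_i\le\kappa(w_i)$ for all $i$. If no distribution other than $e$ is maximin, then $e$ is. Otherwise let $x\ne e$ be maximin, and apply Theorem 1 to a recipient $i$ with the largest allotment. We get

$$
\kappa(w_i)\ge\rho_i\ge G\kappa(w_i)\ge\kappa(w_i)>0 .
$$

So $G=1$, which proves (a).

The same chain shows that $\rho_i=\kappa(w_i)$ and that (14) holds with equality. Hence $x$ has the form described in (b). Each distribution of that form has $F=1$, because $\rho_i=R_{w_i}(\tau(w_i))$, and is therefore maximin. This proves (b). Part (c) follows from (a), (b) and Lemmas 1 and 2. $\square$

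In Hooker's model all recipients have the same threshold, so only the most productive one need be examined.

**Corollary 1** *Assume (2), with $w_i=1/n$ and $c_1\le\dots\le c_n$. If*

$$
(n-1)(p^2+pq-p-q^2)\le q(p+q), \tag{16}
$$

*then the lexmax distribution is egalitarian if and only if Hooker's condition (3) holds. If (16) fails, it is egalitarian if and only if $c_n/\bar c<\kappa(1/n)$. In the latter case there are positive coefficients that satisfy (3) strictly and for which equality is not even maximin.*

*Proof.* Inequality (16) is equivalent to $1/n\ge w_0$, so both criteria follow from Theorem 2(c).

If (16) fails, then $\kappa(1/n)<K$. Also $\Delta<p(p+q)$, so the failure of (16) implies $(n-1)p>q$, or $K<n$. Choose $c_n$ strictly between $\max\{1,\kappa(1/n)\}$ and $K$, and set the other coefficients to $(n-c_n)/(n-1)\in(0,1)$. Then $\bar c=1$ and (3) holds strictly, while the condition of Theorem 2(a) fails. $\square$

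**Corollary 2** *For given $p,q>0$, condition (3) is sufficient for equality in Hooker's model, for every $n$ and all coefficients, if and only if $p^2+pq\le p+q^2$. This holds when $p\le\min\{1,q\}$. For a given $p$, it holds for every $q>0$ if and only if $p\le4/5$.*

*Proof.* Inequality (16) holds for every $n$ exactly when $\Delta\le0$. The other claims follow from

$$
\Delta=-p(1-p)-q(q-p)=p\left(\tfrac54p-1\right)-\left(q-\tfrac12p\right)^2. \qquad\square
$$

Hooker infers from (3) that five recipients with coefficients $1,\dots,5$ should be treated equally when $p/q\le3/2$. Corollary 1 justifies this inference for $p\le1$, since then $4\Delta\le4q(p-q)\le q(p+q)$.

The inference is not safe in general, even for very ordinary exponents. Take $p=1$ and $q=1/2$. Then $K=3/2$, $w_0=1/4$, and

$$
R_w(s)=1+\frac1{\sqrt s+1}+w(\sqrt s-1).
$$

For $n>4$ this yields

$$
\kappa(1/n)=1+\frac2{\sqrt n}-\frac2n,\qquad \tau(1/n)=(\sqrt n-1)^2 . \tag{17}
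$$

With nine recipients the threshold is $13/9$ and $\tau=4$, which corresponds to $x=(3/4,\dots,3/4,3)$. The following two profiles both satisfy (3).

| Coefficients | $c_9/\bar c$ | Utilities under $e$ | Utilities under $x$ |
|---|---|---|---|
| $(15,\dots,15,24)$ | $3/2$ | $(16,\dots,16)$ | $(16.2,\dots,16.2,\,32.4)$ |
| $(17,\dots,17,26)$ | $13/9$ | $(18,\dots,18)$ | $(18,\dots,18,\,36)$ |

In the first row everyone gains from inequality. The second row lies exactly at the threshold, where the lexmax distribution jumps from equality to a ratio of four to one. It also shows that equality can be maximin without being lexmax. The remark preceding Hooker's Corollary 2 asserts that the two are equivalent, but his corollary uses only the valid direction and is unaffected.

## 6 Equality in a Large Population

When $\Delta\le0$, the threshold is $K$ for recipients of every size. When $\Delta>0$, it falls as a recipient becomes a smaller part of the population.

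**Theorem 3** *If $\Delta>0$, then $\kappa$ is strictly increasing on $(0,w_0]$, and*

$$
\lim_{w\to0}\kappa(w)=\kappa_\infty:=\inf_{s>1}\frac{p(s-1)+s^q-1}{s^p-1}. \tag{18}
$$

*This limit exceeds 1 if $p<\max\{1,q\}$, equals 1 if $p=\max\{1,q\}$, and equals 0 if $p>\max\{1,q\}$.*

*Proof.* Fix $w<w_0$, and put $s=\tau(w)$ and $k=\kappa(w)<K$. Write $B=1-w+ws$, $D=1-w+ws^q$ and $\lambda=B^{p-1}D$. The equations $R_w(s)=k$ and $R_w'(s)=0$ give

$$
kw(s^p-1)=\lambda B-1,\qquad ks^p=\lambda s+rB^ps^q .
$$

Eliminating $ks^p$, we get

$$
(1-w)(\lambda-1)=w(1+rB^ps^q-k)>0 .
$$

So $\lambda>1$. By the mean value theorem, $B^p-1=p\eta(B-1)$ for some $\eta$ between 1 and $B^{p-1}$. Since $D>1$,

$$
\lambda>\max\{1,B^{p-1}\}\ge\eta,\qquad D\eta\ge\min\{D,\lambda\}>1. \tag{19}
$$

The first of these shows that at $s=\tau(w)$,

$$
w^2(s^p-1)\frac{\partial R_w(s)}{\partial w}=p\lambda(B-1)-(B^p-1)>0. \tag{20}
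$$

Now let $0<w'<w''\le w_0$. The function $R_w(s)$ is jointly continuous on $[w',w'']\times[1,\infty)$, by (10) with $b=1$, and it attains its minimum there by (6). The minimum is less than $K$, so every minimizer has $w<w_0$ and $s=\tau(w)$. By (20) it must have $w=w'$. Hence $\kappa(w')<\kappa(w'')$.

The second inequality in (19) gives

$$
B^pD-1=D(B^p-1)+D-1>p(B-1)+D-1=w\bigl[p(s-1)+s^q-1\bigr].
$$

Thus $\kappa(w)>\kappa_\infty$ for $w<w_0$. On the other hand, for each fixed $s>1$ the value $R_w(s)$ tends to the ratio in (18) as $w\to0$. So $\limsup_{w\to0}\kappa(w)\le\kappa_\infty$, which proves (18).

If $p\le\max\{1,q\}$, the ratio in (18) exceeds 1 for all $s>1$, because either $p(s-1)\ge s^p-1$ or $s^q\ge s^p$. The ratio tends to $K$ as $s\to1$. As $s\to\infty$ it tends to $\infty$, 1 or 0 in the three stated cases, respectively, since $\Delta>0$ excludes $p=q=1$. The last assertion follows. $\square$

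Suppose returns are constant ($p=1$) and utility is strictly concave ($q<1$). Then any fixed percentage advantage of the top individual over the mean rules out equality in a large enough population. If $p>\max\{1,q\}$, equality eventually fails even among identical individuals. Condition (3) detects neither effect.

## 7 Equality with General Concave Functions

In the range $p\le q\le1$, the sufficiency of the first-order condition does not depend on the use of powers. It is enough that productivity be at least as concave as utility. The recipients may then have productivity functions of different shapes, and their marginal productivities need not be uniformly ordered.

**Theorem 4** *Let $v:[0,\infty)\to[0,\infty)$ be continuous, concave and strictly increasing. Let $u_i=\varphi_i\circ v$, where each $\varphi_i$ is continuous, nonnegative, nondecreasing and concave. Suppose $v$ and the $u_i$ are differentiable at 1, and $\bar u=\sum_iw_iu_i(1)>0$. Then the egalitarian distribution is lexmax in model (1) if and only if*

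$$
\max_iu_i'(1)-\sum_jw_ju_j'(1)\le\bar u\,\frac{v'(1)}{v(1)}. \tag{21}
$$

*It is then the only maximin distribution.*

*Proof.* Necessity is a first-order calculation like Hooker's. Let $x_i=1+(1-w_i)\epsilon$ and $x_j=1-w_i\epsilon$ for $j\ne i$. The right derivative of $\log W$ at $\epsilon=0$ is

$$
w_i\left(\frac{u_i'(1)-\sum_jw_ju_j'(1)}{\bar u}-\frac{v'(1)}{v(1)}\right),
$$

which must be nonpositive if $e$ is maximin.

For sufficiency, note that $v'(1)>0$. Put $z_0=v(1)$, $\gamma_i=\varphi_i'(z_0)=u_i'(1)/v'(1)\ge0$ and $\bar\gamma=\sum_iw_i\gamma_i$. Condition (21) says that $\gamma_i-\bar\gamma\le\bar u/z_0$ for all $i$.

Given a distribution $x\ne e$, let $z_i=v(x_i)$, $\bar z=\sum_iw_iz_i$ and $m=\min_iz_i$. Then $0\le m<\bar z\le z_0$, where the last inequality holds by concavity of $v$. Concavity of the $\varphi_i$ gives

$$
\begin{aligned}
\sum_iw_iu_i(x_i)-\bar u&\le\sum_iw_i\gamma_i(z_i-z_0)\le\sum_iw_i\gamma_i(z_i-\bar z)\\
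&=\sum_iw_i(\gamma_i-\bar\gamma)(z_i-m)\le\frac{\bar u}{z_0}(\bar z-m)\le\bar u\Bigl(1-\frac m{\bar z}\Bigr).
\end{aligned}
$$

Writing $\theta=m/\bar z<1$, we obtain $W(x)\le\bar u\,\theta(2-\theta)<\bar u=W(e)$. So $e$ is the only maximin distribution, and hence is lexmax. $\square$

## 8 Conclusion

With power productivity and utility functions, Rawlsian equality can be tested one recipient at a time. For a given number of individuals and given exponents, the outcome depends on the productivities only through the ratio of the largest to the mean. This makes exact Hooker's observation that the upper tail of the productivity distribution is what matters.

His first-order condition is the complete answer precisely when (16) holds. When (16) fails, a large transfer to one recipient can benefit everyone even though every small departure from equality harms the worst off. Equality then becomes harder to justify as the population grows, and it gives way abruptly at the threshold.

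Two questions remain. We have not determined the lexmax distribution in general once the threshold is exceeded. Nor do we know how far beyond power functions and the functions of Theorem 4 it suffices to test one recipient at a time.
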